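\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cup}{}
\newcommand{\XN}{\mathcal{X}_N}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\title{An Elementary Consistency Proof\\ for Latent Variable Estimation by Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of Arellano and Bonhomme's theorem that their matching estimator is uniformly consistent for the quantile functions of independent latent factors. The proof rests on one observation: along a convergent sequence of candidate quantile functions, the matching cost vanishes if and only if the limit reproduces the distribution of the data. One direction is applied to the true quantiles, the other to the estimator. A comparison of moments then shows that the two limits coincide. No sieve theorem, transport duality, entropy bound or outside identification result is needed. The original conditions on the density of the outcomes and on characteristic functions turn out to be unnecessary.
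\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the main theorem of Arellano and Bonhomme (2019, hereafter AB).\footnote{All references to AB, and all comparisons, concern the arXiv version of December 2019. We know of no proof of the theorem by other authors. We have not examined the proofs that accompany the 2023 journal version.} Extending an idea of Mallows (2007), AB estimate the distributions of independent factors in a linear model. They choose a sorted list of values for each factor, shuffle the lists independently, and match the resulting predictions to the data at least cost. Their Theorem 1 states that the optimal lists converge uniformly to the quantile functions of the factors.

AB obtain this result from the theory of sieve extremum estimators in Chen (2007). They construct a sieve of interpolating functions and a population objective. They then show that this objective is continuous and that the sample objective converges to it uniformly, using the triangle inequality for Wasserstein distances, Kantorovich--Rubinstein duality, and Glivenko--Cantelli properties of classes of Lipschitz functions. Uniqueness of the minimizer comes from an identification theorem of Bonhomme and Robin (2010), which is based on characteristic functions.

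Our proof is simpler in two ways. First, it has no population objective, so there is no continuity or uniform convergence of objectives to establish. We only ask whether the matching cost tends to zero, and this can be decided by counting points in boxes. Second, identification is proved on the spot, by looking at the lowest order at which the moments of two candidate solutions differ. Apart from basic properties of weak convergence, we use four textbook results: the strong law of large numbers, the Glivenko--Cantelli theorem on the line, and the theorems of Arzel\`a--Ascoli and Weierstrass.

Each ingredient has precedents, and our contribution is to combine them into a short and complete argument. Compactness arguments for minimum distance estimators are classical (e.g., Wolfowitz, 1957). For Wasserstein distances the closest work is Bassetti \textit{et al.} (2006) and Bernton \textit{et al.} (2019). The latter also reason along subsequences at a fixed sample path, with a finite-dimensional parameter and with simulation noise absent or averaged out. The link between matching costs and weak convergence is a special case of Theorem 7.12 in Villani (2003), and we prove the case we need. Our representation of permutations as ranks follows the treatment of Latin hypercube samples in Packham and Schmidt (2010).

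Identification of independent factors from linear combinations goes back to Kotlarski (1967), Rao (1971), and Sz\'ekely and Rao (2000). Recovering latent moments one order at a time is familiar from measurement error models (Hausman \textit{et al.}, 1991), and Rigollet and Weed (2019) use moments to analyze scalar minimum Wasserstein deconvolution. Evdokimov and White (2012) show that, in Kotlarski's model, a tail condition can replace the requirement that characteristic functions have no zeros.

Sections \ref{sec_model} and \ref{sec_estim} recall the model and the estimator. Section \ref{sec_consis} states the results and explains the argument, and Section \ref{sec_conclu} concludes. The appendix contains the full proofs.

\section{Independent factor models\label{sec_model}}

The model is $Y=AX$. Here $Y\in\mathbb{R}^T$ is observed, $A$ is a known matrix with columns $A_1,\dots,A_K$, and the latent vector $X=(X_1,\dots,X_K)'$ has independent components with mean zero. The objects of interest are the quantile functions $H_{0k}=F_{X_k}^{-1}$.

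\paragraph{Example: fixed effects.}
Let $Y=(X_1+X_2,\,X_1+X_3)'$. For $m\geq 2$, the observable moment $\E[(X_1+X_2)^{m-1}(X_1+X_3)]$ equals $\E[X_1^m]$ plus products of factor moments of order less than $m$. Once $\E[X_1^m]$ is known, the $m$-th moments of the two outcomes give $\E[X_2^m]$ and $\E[X_3^m]$ in the same way. All factor moments are thus determined recursively. The last step of our proof is this calculation for a general $A$.

\section{Estimation by matching\label{sec_estim}}

Let $Y_1,\dots,Y_N\in\mathbb{R}^T$ be the observations, and write $\tau_i=i/(N+1)$. Given constants $0\leq\underline{C}_N\leq\overline{C}_N$, let $\XN$ be the set of arrays $x\in\mathbb{R}^{N\times K}$ that satisfy, for all relevant $i$ and $k$:
\begin{equation}\label{eq_space}
|x_{ik}|\leq\overline{C}_N,\qquad
\underline{C}_N\leq (N+1)(x_{i+1,k}-x_{ik})\leq\overline{C}_N,\qquad
\sum_{i=1}^N x_{ik}=0.
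\end{equation}
We call the numbers $(N+1)(x_{i+1,k}-x_{ik})$ the \emph{slopes} of $x$. The set $\XN$ is compact, and it is nonempty since it contains $x_{ik}=\underline{C}_N(\tau_i-\frac12)$.

Let $\sigma_1,\dots,\sigma_K$ be uniform random permutations of $\{1,\dots,N\}$, independent of each other and of the data. The predictions and the \emph{matching cost} of an array $x$ are:
\[
Z_i(x)=\sum_{k=1}^K A_k\,x_{\sigma_k(i),k},\qquad
\widehat{Q}(x)=\min_{\pi}\,\frac1N\sum_{i=1}^N\left\|Y_{\pi(i)}-Z_i(x)\right\|^2,
\]
where $\pi$ ranges over permutations and $\|\cdot\|$ is the Euclidean norm. AB's estimator is any $\widehat{X}\in\XN$ such that:
\begin{equation}\label{eq_est}
\widehat{Q}(\widehat{X})\leq\min_{x\in\XN}\widehat{Q}(x)+\epsilon_N,
\end{equation}
where the constants $\epsilon_N\geq0$ tend to zero. Exact minimization is the case $\epsilon_N=0$.\footnote{A random tolerance that is $o_p(1)$ is covered too, since with probability approaching one it lies below some deterministic sequence that tends to zero.}

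\section{Consistency analysis\label{sec_consis}}

The proof uses three conditions.

\begin{assumption}\label{ass}$\quad$

$(i)$ (Identification) The matrices $A_1A_1',\dots,A_KA_K'$ are linearly independent.

$(ii)$ (Penalization) $\underline{C}_N$ and $\overline{C}_N$ have finite limits $\underline{C}$ and $\overline{C}$, and for all $k$:
\[
\underline{C}\,(t-s)\leq H_{0k}(t)-H_{0k}(s)\leq\overline{C}\,(t-s),\qquad 0<s<t<1.
\]

$(iii)$ (Sampling) $Y_1,Y_2,\dots$ are independent copies of $Y$.
\end{assumption}

All three follow from Assumption 1 in AB, part $(ii)$ by the mean value theorem. Under part $(ii)$ each $H_{0k}$ extends continuously to $[0,1]$, so $X$ and $Y$ are bounded. We do not require $Y$ to have a density, the characteristic functions to be nonzero, or the penalization constants to be monotone in $N$. The following statement therefore contains Theorem 1 in AB.

\begin{theorem}\label{theo}
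In the model of Section \ref{sec_model}, under Assumption \ref{ass}, every estimator $\widehat{X}\in\XN$ that satisfies (\ref{eq_est}) is uniformly consistent:
\[
\max_{1\leq i\leq N}\left|\widehat{X}_{ik}-F_{X_k}^{-1}\left(\frac{i}{N+1}\right)\right|=o_p(1),\qquad k=1,\dots,K.
\]
\end{theorem}

AB also treat scalar deconvolution. There $Y=X_1+X_2$, the two terms are independent with unrestricted means, and i.i.d.\ draws $X_{12},X_{22},\dots$ of $X_2$ are available. The parameter is a single column $x$ subject to the first two constraints in (\ref{eq_space}). The predictions are $Z_i(x)=x_{\sigma(i)}+X_{i2}$, for a uniform permutation $\sigma$ independent of both samples. Our argument also gives their Corollary 1.

\begin{corollary}\label{coro}
In the deconvolution model, suppose that Assumption \ref{ass} $(ii)$ holds for $k=1$, that Assumption \ref{ass} $(iii)$ holds, that $|H_{01}|\leq\overline{C}$, and that $X_2$ is bounded. Then the conclusion of Theorem \ref{theo} holds for $k=1$.
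\end{corollary}

To describe the central step, let $H_1,\dots,H_K$ be continuous functions on $[0,1]$, and set $H(u)=(H_1(u_1),\dots,H_K(u_K))'$. For arrays $x^N\in\mathbb{R}^{N\times K}$, write:
\[
x^N\to H\qquad\text{when}\qquad \max_{i,k}\left|x^N_{ik}-H_k(\tau_i)\right|\to0.
\]
Let $U$ be uniform on $[0,1]^K$, and let $\eqd$ denote equality in distribution. For a suitable construction of the permutations, the following holds outside a single null set. Along any subsequence on which $x^N\to H$:
\begin{equation}\label{eq_key}
\widehat{Q}(x^N)\to0\quad\Longleftrightarrow\quad AH(U)\eqd Y.
\end{equation}
Read from right to left at $H=H_0$, this shows that the minimal cost vanishes. Read from left to right, it then shows that every limit point of the estimator reproduces the distribution of $Y$. Comparing moments leaves $H_0$ as the only possible limit point. The details are in Appendix \ref{app}.

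\paragraph{Remark: the density of $Y$.}
It matters that the proof does without AB's condition that $f_Y$ be bounded away from zero on its support, because their other conditions rule this out when $K>T$. Under those conditions the support $S$ of $Y$ is a convex polytope of positive volume. Take $v$ with $v'A_k\neq0$ for all $k$, and let $S_\eta$ be the part of $S$ where $v'y$ is within $\eta$ of its maximum. By convexity, $S_\eta$ has volume at least $c\eta^T$ for some $c>0$ and all small $\eta$. But $Y\in S_\eta$ confines each $X_k$ to an interval of length $\eta/|v'A_k|$, which has probability $O(\eta^K)$ since $f_X$ is bounded. A positive lower bound on $f_Y$ thus forces $K\leq T$. Assumption \ref{ass} does cover models with $K>T$, such as the example in Section \ref{sec_model}.

\section{Conclusion\label{sec_conclu}}

Consistency of the matching estimator comes down to two facts. A vanishing matching cost means that the model reproduces the distribution of the outcomes, and that distribution determines the moments of the factors. Like AB's proof, ours relies on compactness and gives no rate of convergence.

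\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arellano, M., and S. Bonhomme (2019): ``Recovering Latent Variables by Matching,'' arXiv:1912.13081. Journal version: \textit{Journal of the American Statistical Association}, 118 (2023), 693--706.
\item Bassetti, F., A. Bodini, and E. Regazzini (2006): ``On Minimum Kantorovich Distance Estimators,'' \textit{Statistics and Probability Letters}, 76, 1298--1302.
\item Bernton, E., P. E. Jacob, M. Gerber, and C. P. Robert (2019): ``On Parameter Estimation with the Wasserstein Distance,'' \textit{Information and Inference}, 8, 657--676.
\item Bonhomme, S., and J.-M. Robin (2010): ``Generalized Non-Parametric Deconvolution with an Application to Earnings Dynamics,'' \textit{Review of Economic Studies}, 77, 491--533.
\item Chen, X. (2007): ``Large Sample Sieve Estimation of Semi-Nonparametric Models,'' \textit{Handbook of Econometrics}, Vol.\ 6B, Elsevier.
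\item Evdokimov, K., and H. White (2012): ``Some Extensions of a Lemma of Kotlarski,'' \textit{Econometric Theory}, 28, 925--932.
\item Hausman, J. A., W. K. Newey, H. Ichimura, and J. L. Powell (1991): ``Identification and Estimation of Polynomial Errors-in-Variables Models,'' \textit{Journal of Econometrics}, 50, 273--295.
\item Kotlarski, I. (1967): ``On Characterizing the Gamma and the Normal Distribution,'' \textit{Pacific Journal of Mathematics}, 20, 69--76.
\item Mallows, C. (2007): ``Deconvolution by Simulation,'' \textit{IMS Lecture Notes--Monograph Series}, 54, 1--11.
\item Packham, N., and W. M. Schmidt (2010): ``Latin Hypercube Sampling with Dependence and Applications in Finance,'' \textit{Journal of Computational Finance}, 13(3), 81--111.
\item Rao, C. R. (1971): ``Characterization of Probability Laws by Linear Functions,'' \textit{Sankhy\=a, Series A}, 33, 265--270.
\item Rigollet, P., and J. Weed (2019): ``Uncoupled Isotonic Regression via Minimum Wasserstein Deconvolution,'' \textit{Information and Inference}, 8, 691--717.
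\item Sz\'ekely, G. J., and C. R. Rao (2000): ``Identifiability of Distributions of Independent Random Variables by Linear Combinations and Moments,'' \textit{Sankhy\=a, Series A}, 62, 193--202.
\item Villani, C. (2003): \textit{Topics in Optimal Transportation}, American Mathematical Society.
\item Wolfowitz, J. (1957): ``The Minimum Distance Method,'' \textit{Annals of Mathematical Statistics}, 28, 75--88.
\end{list}}

\appendix

\bigskip
\begin{center}{\Large APPENDIX}\end{center}

\section{Proofs\label{app}}

\subsection{Factor models: Theorem \ref{theo}}

Let $\Delta_N$ be the largest value of $\max_{i,k}|\widehat{X}_{ik}-H_{0k}(\tau_i)|$ over all $\widehat{X}\in\XN$ that satisfy (\ref{eq_est}).\footnote{Since $\XN$ is compact and $\widehat{Q}$ is jointly continuous in the array and the data, the largest value is attained. For given permutations it is upper semicontinuous in the data, hence measurable.} Its distribution depends only on the joint distribution of the data and the permutations at sample size $N$. It is therefore enough to show that $\Delta_N\to0$ almost surely for one construction of the permutations.

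\paragraph{1. The permutations can be taken to be ranks.}
Let $U_1,U_2,\dots$ be independent copies of $U$, independent of the data, and let $\sigma_k(i)$ be the rank of $U_{ik}$ among $U_{1k},\dots,U_{Nk}$. These permutations are uniform and independent. Moreover, $\sigma_k(i)/N$ is the empirical cdf of $U_{1k},\dots,U_{Nk}$ evaluated at $U_{ik}$. So the Glivenko--Cantelli theorem gives, almost surely:
\begin{equation}\label{eq_rank}
\max_{i,k}\left|\tau_{\sigma_k(i)}-U_{ik}\right|\to0.
\end{equation}
Also almost surely, the $Y_i$ are bounded, and the empirical distributions of the $Y_i$ and of the $U_i$ converge weakly to the distributions of $Y$ and $U$ (apply the strong law to the cdfs at rational points). Fix a sample path with these properties, and for each $N$ let $\widehat{X}$ attain $\Delta_N$. The rest of the proof is deterministic.

\paragraph{2. Equivalence (\ref{eq_key}) holds.}
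Let $x^N\to H$ along a subsequence, and write $Z_i=Z_i(x^N)$. By (\ref{eq_rank}) and the uniform continuity of $H$, we have $\max_i\|Z_i-AH(U_i)\|\to0$. Hence the $Z_i$ are uniformly bounded, and their empirical distribution converges weakly to the distribution of $AH(U)$.

Suppose that $\widehat{Q}(x^N)\to0$. For any bounded $1$-Lipschitz function $\varphi$, using the optimal matching and the Cauchy--Schwarz inequality:
\[
\left|\frac1N\sum_{i=1}^N\varphi(Y_i)-\frac1N\sum_{i=1}^N\varphi(Z_i)\right|\leq\widehat{Q}(x^N)^{1/2}\to0.
\]
Thus $\E[\varphi(Y)]=\E[\varphi(AH(U))]$ for all such $\varphi$, that is, $AH(U)\eqd Y$.

Conversely, suppose that $AH(U)\eqd Y$, and fix $\eta>0$. All the $Y_i$ and $Z_i$ lie in a fixed ball. Cover it by finitely many disjoint boxes of diameter at most $\eta$ whose boundaries have probability zero under $Y$. This is possible because each coordinate of $Y$ has at most countably many atoms. In each box the proportions of $Y_i$ and of $Z_i$ have the same limit, so all but $o(N)$ points can be matched within boxes. Matching the others arbitrarily gives $\widehat{Q}(x^N)\leq\eta^2+o(1)$. As $\eta$ is arbitrary, $\widehat{Q}(x^N)\to0$.

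\paragraph{3. The cost of the estimator tends to zero.}
The array $(H_{0k}(\tau_i))$ has slopes in $[\underline{C},\overline{C}]$. Replace each slope by the nearest point of $[\underline{C}_N,\overline{C}_N]$, which moves it by at most $\delta_N=|\underline{C}_N-\underline{C}|+|\overline{C}_N-\overline{C}|\to0$. Let $\widetilde{x}$ be the array with the new slopes and zero column sums. The entries of a column differ from one another by at most $\overline{C}_N$ and average to zero, so $|\widetilde{x}_{ik}|\leq\overline{C}_N$ and $\widetilde{x}\in\XN$.

Likewise, the errors $\widetilde{x}_{ik}-H_{0k}(\tau_i)$ in column $k$ differ from one another by at most $\delta_N$, and their average tends to $-\int_0^1H_{0k}=-\E[X_k]=0$. Hence $\widetilde{x}\to H_0$. Since $AH_0(U)\eqd Y$, (\ref{eq_est}) and (\ref{eq_key}) give:
\[
\widehat{Q}(\widehat{X})\leq\widehat{Q}(\widetilde{x})+\epsilon_N\to0.
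\]

\paragraph{4. Limit points of the estimator reproduce the distribution of $Y$.}
For each $k$, interpolate the points $(\tau_i,\widehat{X}_{ik})$ linearly, and extend by constants to $[0,1]$. These functions are nondecreasing, and $\sup_N\overline{C}_N<\infty$ bounds both their absolute values and their Lipschitz constants. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $\widehat{X}\to H$, with each $H_k$ continuous and nondecreasing. The zero column sums give $\int_0^1H_k=0$. Step 3 and (\ref{eq_key}) give $AH(U)\eqd Y$.

\paragraph{5. The only limit point is $H_0$.}
Let $\xi=H(U)$, with $H$ as in Step 4. Both $\xi$ and $X$ have bounded, independent components with mean zero, and $A\xi\eqd AX$. Suppose that the numbers $d_k=\E[\xi_k^m]-\E[X_k^m]$ are not all zero for some $m$, and take the smallest such $m$. Then $m\geq2$. By Assumption \ref{ass} $(i)$ no $A_k$ is zero, so there is a vector $v$ with $v'A_k\neq0$ for all $k$. The matrix-valued polynomial $p(y)=(v'y)^{m-2}\,yy'$ is homogeneous of degree $m$, so:
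\[
p(Az)=\sum_{k=1}^Kp(A_k)\,z_k^m+r(z),\qquad z\in\mathbb{R}^K,
\]
where all exponents in the monomials of $r$ are less than $m$. By independence and the minimality of $m$, $\E[r(\xi)]=\E[r(X)]$. Therefore:
\[
0=\E[p(A\xi)]-\E[p(AX)]=\sum_{k=1}^Kd_k\,(v'A_k)^{m-2}A_kA_k',
\]
which contradicts Assumption \ref{ass} $(i)$.

Thus $\xi_k$ and $X_k$ have the same moments. Being bounded, they have the same distribution, by the Weierstrass approximation theorem. As $H_k$ is continuous and nondecreasing, it is the quantile function of $\xi_k$, so $H_k=H_{0k}$. Every subsequence therefore has a further subsequence along which $\Delta_N\to0$, and so $\Delta_N\to0$. \qed

\subsection{Scalar deconvolution: Corollary \ref{coro}}

Follow the same steps with one column, taking the $U_i$ scalar and independent of both samples. In Step 1, require also that the empirical distribution of the pairs $(U_i,X_{i2})$ converge weakly to that of the independent pair $(U,X_2)$, and that the $X_{i2}$ be bounded. Both hold almost surely. Steps 2 and 4 then apply with $H(U)+X_2$ in place of $AH(U)$, omitting the statement about zero means.

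In Step 3, adjust the slopes as before but start from $\widetilde{x}_1=H_{01}(\tau_1)$. Then $|\widetilde{x}_i-H_{01}(\tau_i)|\leq\delta_N$, and so $|\widetilde{x}_i|\leq\overline{C}_N+2\delta_N$. The entries span an interval of length at most $\overline{C}_N$, so a common shift of size at most $2\delta_N$ makes $\widetilde{x}$ feasible.

In Step 5, if $m\geq1$ were the smallest order at which the moments of $\xi=H(U)$ and $X_1$ differ, the binomial formula would give:
\[
0=\E[(\xi+X_2)^m]-\E[(X_1+X_2)^m]=\E[\xi^m]-\E[X_1^m],
\]
a contradiction. The conclusion follows as before. \qed

\end{document}
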